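\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{Support Tubes and Mutual Information:\\ a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the bound of Pelckmans, De Brabanter, Suykens and De Moor on the mutual information in terms of the width of a fitted tube. The bound is false as printed, even for their linear programming estimator. It becomes true, with the same constants and confidence, when its two averages are conditioned on falling inside the tube. The proof applies $\log z\le z-1$ once, to a mixture of two densities. The printed bound is recovered whenever the steps of its original proof are valid, and for tubes of constant width once the sample is large enough.

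\medskip\noindent
{\bf Keywords}: Fano's inequality, Mutual Information, Sample Compression, Tolerance Intervals
\end{abstract}

\section{Introduction}

Let $\mathcal{D}_n=\{(X_i,Y_i)\}_{i=1}^n\subset\R^d\times\R$ be an i.i.d.\ sample from a distribution $F_{XY}$. If a narrow tube $m(x)\pm s(x)$ is determined by $D$ of the observations and contains all the others, then $X$ should carry much information about $Y$. The main result of \cite{pelckmans07} (Theorem 3, inequality (16)) asserts that, with probability exceeding $1-\delta$,
\begin{equation}\label{eq.printed}
 I(X;Y)\ \ge\ (1-\epsilon)\Big(H(Y)-\E[\log 2s(X)]\Big)-h(\epsilon),
\end{equation}
provided $\epsilon<1/2$. Here $H$ is the differential entropy, $h$ is the binary entropy, logarithms are natural, and
\begin{equation}\label{eq.eps}
 \epsilon=\frac{\log(K/\delta)}{n-D},\qquad K=\binom nD\,(2^{D-1}-1).
\end{equation}

This statement cannot be proved at its printed strength, because it is false (Proposition \ref{prop.false}).\footnote{All comparisons are with the arXiv text \cite{pelckmans07}. No claim is made about later versions of that work.} The main contribution of this note is a short proof of a corrected statement (Theorem \ref{thm.main}), in which the averages $H(Y)=\E[-\log f(Y)]$ and $\E[\log 2s(X)]$ are conditioned on the event that $Y$ lies in the tube. No hypothesis is added, and $\epsilon<1/2$ is relaxed to $\epsilon<1$. In addition, (\ref{eq.printed}) itself is proved
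(i) up to an explicit variance term, which vanishes for uniform $Y$ and constant width,
(ii) exactly, whenever the two faulty steps of the original proof happen to hold, and
(iii) exactly, for constant width and any $F_{XY}$, once $n$ exceeds a threshold depending on $F_{XY}$, $D$ and $\delta$.

Earlier proofs of such inequalities mostly follow one of two routes. The first expands a joint entropy with the error indicator by the chain rule in two ways, and then bounds each term. It is used in \cite{pelckmans07}, for list decoding in \cite[Appendix 3.E]{raginsky}, and with a discretization for uniform continuous variables in \cite{duchi}. The result closest to Theorem \ref{thm.main} is the model-based Fano bound for conformal prediction \cite[Proposition 3.2]{correia}. It also takes this route and already conditions on coverage; it assumes a two-sided coverage guarantee and an error level below $1/2$. The second route reduces to two Bernoulli laws by data processing and then bounds their divergence, see \cite{han,gerchinovitz} and also \cite{braun}. It measures the tube by its probability under a reference law, instead of by its average log-width.

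The proof below needs no chain rule, maximum entropy lemma, data processing or monotonicity of $h$. Its tools are classical and are proved where they are used: the compression argument is due to Littlestone and Warmuth \cite{littlestone,floyd}, inequality (\ref{eq.gibbs}) is the variational bound of Barber and Agakov \cite{barber}, and the discrete Fano inequality was derived from $\log z\le z-1$ by Gallager \cite[Section 4.3]{gallager}. The saving comes from the choice of the test density (\ref{eq.mixture}).

Section 2 proves the corrected theorem together with (i) and (ii). Section 3 gives the counterexample and proves (iii).

\section{Support and Quantile Tubes}

\subsection{Support Tubes and Risk}

\begin{Definition}[Tubes and Compression]
A tube is a map $\T(x)=[m(x)-s(x),\,m(x)+s(x)]$ with $m$ and $s>0$ measurable. Put $U=1$ if $Y\notin\T(X)$ and $U=0$ otherwise. The risk of the tube is $p=P(U=1)$, and the tube is \emph{consistent} if it contains all $n$ observations.

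Let $2\le D<n$, and fix $2^{D-1}-1$ measurable rules, each of which turns $D$ points into a tube. A \emph{fitted} tube is the result of applying one rule to $D$ of the observations, listed by increasing index.
\end{Definition}

This is the compression hypothesis as it is used in \cite{pelckmans07}, where a rule splits the $D$ points between the two boundaries. Only the number $K$ of choices matters below.

Expectations refer to a fresh pair $(X,Y)$, with the tube held fixed. So that the terms of (\ref{eq.printed}) are defined, $Y$ has a density $f$, and $\log f(Y)$ and $\log s(X)$ are integrable. Write
\[
 Z=-\log f(Y)-\log 2s(X),\qquad\text{so that}\quad \E[Z]=H(Y)-\E[\log 2s(X)].
\]
Lower bounds on $I=I(X;Y)\in[0,\infty]$ are trivial when $I=\infty$, so we take $I$ finite in their proofs. Then $Y$ has a conditional density $f(y|x)$, and $I=\E\log\big(f(Y|X)/f(Y)\big)$. Throughout, $0<\delta<1$, and $\epsilon$ is given by (\ref{eq.eps}) and is less than $1$.

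\subsection{Generalization Bound}

\begin{Lemma}[Compression Bound]\label{lem.comp}
With probability exceeding $1-\delta$, every consistent fitted tube has risk $p\le\epsilon$.
\end{Lemma}
\begin{proof}
Fix a rule and $D$ indices, and condition on those $D$ observations. If the resulting tube has risk above $\epsilon$, it contains the other observations with probability at most $(1-\epsilon)^{n-D}<e^{-\epsilon(n-D)}=\delta/K$. Sum over the $K$ choices.
\end{proof}

\subsection{Support Tubes and Mutual Information}

\begin{Theorem}[Corrected Bound on the Mutual Information]\label{thm.main}
Every tube of risk $p\le\epsilon$ satisfies
\begin{equation}\label{eq.main}
 I(X;Y)\ \ge\ (1-\epsilon)\,\E\big[-\log f(Y)-\log 2s(X)\ \big|\ Y\in\T(X)\big]-h(\epsilon).
\end{equation}
Hence, with probability exceeding $1-\delta$, this holds for all consistent fitted tubes.
\end{Theorem}
\begin{proof}
For any conditional density $q(y|x)$, the inequality $\log z\le z-1$ gives
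\begin{equation}\label{eq.gibbs}
 \E\log\frac{q(Y|X)}{f(Y)}-I\ =\ \E\log\frac{q(Y|X)}{f(Y|X)}\ \le\ \E\frac{q(Y|X)}{f(Y|X)}-1\ \le\ 0 .
\end{equation}
Mix the uniform density on the tube with the marginal of $Y$:
\begin{equation}\label{eq.mixture}
 q(y|x)=(1-\epsilon)\,\frac{\mathbf 1\{y\in\T(x)\}}{2s(x)}+\epsilon f(y).
\end{equation}
The ratio $q(Y|X)/f(Y)$ is at least $(1-\epsilon)e^Z$ inside the tube and equals $\epsilon$ outside. With $a=\E[Z\mid U=0]+\log(1-\epsilon)$, it follows that
\begin{equation}\label{eq.affine}
 I\ \ge\ (1-p)\,a+p\log\epsilon .
\end{equation}
Claim (\ref{eq.main}) is (\ref{eq.affine}) with $p$ replaced by $\epsilon$. If $a\ge0$, this replacement can only lower the right side. If $a<0$, it leaves the right side negative, while $I\ge0$. The last assertion follows from Lemma \ref{lem.comp}.
\end{proof}

Two features of (\ref{eq.mixture}) keep the proof short. Its second component cancels the denominator $f(Y)$, so nothing has to be estimated outside the tube. Its weights use $\epsilon$ instead of the unknown $p$, so (\ref{eq.affine}) is affine in $p$.

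\begin{Example}[Sharpness]
Let $X$ be uniform on $\{1,\dots,k\}$ and $\T(j)=[j-1,j]$. Given $X=j$, let $Y$ have density $1-\epsilon$ on $\T(j)$ and $\epsilon/(k-1)$ on the rest of $[0,k]$. Then $p=\epsilon$, $Z=\log k$ and $I=\log k-h(\epsilon)-\epsilon\log(k-1)$. The two sides of (\ref{eq.main}) differ by $\epsilon\log\frac{k}{k-1}$, which tends to $0$. For tubes of risk $\epsilon$, therefore, neither $1-\epsilon$ nor $h(\epsilon)$ can be improved.
\end{Example}

The printed bound (\ref{eq.printed}) has $\E[Z]$ where (\ref{eq.main}) has $\E[Z\mid U=0]$. Its derivation in \cite{pelckmans07} relies on the steps
\begin{equation}\label{eq.steps}
 H(Y|X,U=0)\le\E[\log 2s(X)],\qquad H(Y|X,U=1)\le H(Y).
\end{equation}
Neither holds in general. The first overlooks that conditioning on $U=0$ changes the law of $X$. The second overlooks that conditioning on an event can increase entropy. The next result returns to the unconditional averages, and part (b) covers every case in which the original argument is valid.

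\begin{Corollary}[Unconditional Averages]\label{cor.uncond}
With probability exceeding $1-\delta$, the following hold for every consistent fitted tube.
\begin{enumerate}
\item[(a)] If $\sigma$ is the sum of the standard deviations of $\log f(Y)$ and $\log s(X)$, then
\[
 I\ \ge\ (1-\epsilon)\Big(H(Y)-\E[\log 2s(X)]\Big)-h(\epsilon)-\sigma\sqrt{\epsilon(1-\epsilon)} .
\]
\item[(b)] If the tube satisfies (\ref{eq.steps}), the second condition being void when $p=0$, then (\ref{eq.printed}) holds.
\end{enumerate}
\end{Corollary}
\begin{proof}
By Lemma \ref{lem.comp} we may assume $p\le\epsilon$.

(a) Let $\sigma<\infty$. The standard deviation of $Z$ is at most $\sigma$, so by Cauchy--Schwarz
\[
 \E[Z]-\E[Z\mid U=0]=\frac{\operatorname{Cov}(Z,U)}{1-p}\le\sigma\sqrt{\frac{p}{1-p}}\le\sigma\sqrt{\frac{\epsilon}{1-\epsilon}} .
\]
Substitute this in (\ref{eq.main}).

(b) Let $f_j(y|x)$ be the density of $Y$ given $X=x$ and $U=j$, taken to be $f$ where it is undefined. Then (\ref{eq.gibbs}) with $q=(1-\epsilon)f_0+\epsilon f_1$ gives
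\begin{align*}
 I\ \ge\ &(1-p)\big(H(Y)-H(Y|X,U=0)+\log(1-\epsilon)\big)\\
 &+p\,\big(H(Y)-H(Y|X,U=1)+\log\epsilon\big).
\end{align*}
By (\ref{eq.steps}), this implies (\ref{eq.affine}) with $a=\E[Z]+\log(1-\epsilon)$. Replace $p$ by $\epsilon$ as before.
\end{proof}

Like (\ref{eq.printed}), the bound in (a) involves only the tube and the two marginals. For constant width, $\sigma=0$ if $Y$ is uniform and $\sigma=1/\sqrt2$ if $Y$ is Gaussian.

\subsection{Quantile Tubes}

The sample enters only through the bound $p\le\epsilon$. Theorem \ref{thm.main} and Corollary \ref{cor.uncond} therefore extend to fitted tubes that miss at most $k$ observations, with
\[
 \epsilon=\frac{k}{N}+\sqrt{\frac{\log(K/\delta)}{2N}},\qquad N=n-D,
\]
as long as this is less than $1$. Indeed, by Hoeffding's inequality \cite{hoeffding}, a binomial$(N,p)$ variable with $p>\epsilon$ is at most $k$ with probability at most $e^{-2N(p-k/N)^2}<\delta/K$. This replaces the estimate in the proof of Lemma \ref{lem.comp}.

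\section{Linear Tubes and Tubes of Constant Width}

The estimator proposed in \cite{pelckmans07} is the narrowest consistent linear tube,
\begin{equation}\label{eq.lp}
 (\hat w,\hat t)=\arg\min_{w,t}\ t\quad\text{s.t.}\quad |Y_i-w^TX_i|\le t,\quad i=1,\dots,n .
\end{equation}
Suppose that $d=1$, $X>0$, and $(X,Y)$ has a density. Then $\hat t>0$ almost surely. Each boundary carries an observation, since otherwise a small change of $w$ would allow a smaller $t$. If these observations have indices $i$ and $j$, then $\hat w=(Y_i+Y_j)/(X_i+X_j)$ and $\hat t=|Y_i-\hat wX_i|$. Thus (\ref{eq.lp}) is a consistent fitted tube with $D=2$ and a single rule.

The counterexample places almost all of the entropy of $Y$ in a component too rare to be sampled. This is a familiar obstacle to estimating differential entropy, see e.g.\ \cite{pichler}.

\begin{Proposition}[Failure of the Printed Bound]\label{prop.false}
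Let $D=2$, and fix any $n$ and $\delta$ with $\epsilon<1/2$. For every $0<\eta\le1/2$ there is a bounded, compactly supported joint density for which the tube (\ref{eq.lp}) violates (\ref{eq.printed}) with probability at least $1-n\eta$.
\end{Proposition}
\begin{proof}
Let $X$ be uniform on $[1,2]$. Independently, let $Y$ be uniform on $[-\frac12,\frac12]$ with probability $1-\eta$, and uniform on $[1,\,1+e^{1/\eta^2}]$ with probability $\eta$. Then $I=0$ and $H(Y)=h(\eta)+1/\eta$. With probability at least $1-n\eta$, all $Y_i$ lie in $[-\frac12,\frac12]$. In that case $(w,t)=(0,\frac12)$ is feasible, so $\log 2\hat t\le0$. The right side of (\ref{eq.printed}) is then at least $1/(2\eta)-\log2>0$.
\end{proof}

As $\eta\to0$, the probability of failure tends to one and the size of the violation tends to infinity. Theorem 3 of \cite{pelckmans07} also states an entropy form, numbered (15) there, which amounts to (\ref{eq.printed}) without the term $h(\epsilon)$. That form already fails almost surely when the rare component is removed, since then $I=H(Y)=0$ and $2\hat t<1$.

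The distribution in Proposition \ref{prop.false} has to be chosen after $n$. For a fixed distribution and constant width, (\ref{eq.printed}) is eventually correct.

\begin{Proposition}[The Printed Bound for Large Samples]\label{prop.large}
For each $F_{XY}$ there is an $\epsilon_0>0$ such that, if $\epsilon<\epsilon_0$, every tube of constant width $2t$ and risk $p\le\epsilon$ satisfies (\ref{eq.printed}). Hence, for $n\ge n_0(F_{XY},D,\delta)$ and with probability exceeding $1-\delta$, all consistent fitted tubes of constant width satisfy (\ref{eq.printed}).
\end{Proposition}
\begin{proof}
Let $\mu$ be the product of the law of $X$ and Lebesgue measure. The pair $(X,Y)$ has $\mu$-density $f(y|x)$, and the tube has $\mu$-measure $2t$. Put $v=e^{H(Y|X)}$. We claim that $2t\ge(1-\epsilon)v$. By Jensen's inequality,
\[
 v\le\E[1/f(Y|X)]=\mu\{f(y|x)>0\}.
\]
If equality holds, then $f(Y|X)=1/v$ almost surely, so $1-p\le 2t/v$ and the claim holds with $\epsilon_0=1$. Otherwise choose $\lambda>0$ such that $M=\mu\{f(y|x)>\lambda\}$ exceeds $v$, and put $\epsilon_0=\lambda(M-v)$. A tube with $2t\le v$ misses a part of this set of measure at least $M-v$, so its risk is at least $\epsilon_0$. Thus $p\le\epsilon<\epsilon_0$ forces $2t>v$, and the claim holds again. Since $I=H(Y)-\log v\ge0$,
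\[
 I\ge(1-\epsilon)I\ge(1-\epsilon)\big(H(Y)-\log2t\big)+(1-\epsilon)\log(1-\epsilon),
\]
and the last term is at least $-h(\epsilon)$. The second assertion follows from Lemma \ref{lem.comp}, because $\epsilon\to0$ as $n\to\infty$.
\end{proof}

\begin{Example}[Variable Width]
Proposition \ref{prop.large} does not extend to arbitrary widths. Let $X$ and $Y$ be independent and uniform on $[0,1]$. Let $\T_b(x)$ be $[0,e^{-2/b}]$ for $x<b$ and $[0,1]$ for $x\ge b$, and use the rule $b=\min(X_i,X_j)$, with $D=2$. The fitted tube with $b=\min_iX_i$ is consistent and has $\E[\log2s(X)]=-2$, while $I=H(Y)=0$. For every $n$ with $\epsilon<1/2$, the right side of (\ref{eq.printed}) is at least $1-\log2>0$, so (\ref{eq.printed}) fails almost surely.
\end{Example}

In this example $f(Y)$ is constant, and in Proposition \ref{prop.false} the width is constant. Conditioning only one of the two averages would therefore not repair (\ref{eq.printed}).

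\section{Conclusion}

A finite sample controls the probability outside a tube, but not the contribution of that region to $H(Y)$ or to the average log-width. For this reason the bound of \cite{pelckmans07} fails as a distribution-free statement. With both averages taken inside the tube, it holds with the original constants, and it follows from a union bound and one use of $\log z\le z-1$.

\end{document}
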